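# A short convergence proof for the adaptive Barzilai and Borwein method on strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Liu and Dong proved that their new adaptive Barzilai and Borwein (NABB) method converges without line search on strictly convex quadratics. In this paper we give a short proof of their theorem. The gradient is measured in a norm weighted by a large negative power of the Hessian, and Jensen's inequality yields a two-term recurrence for this norm. No induction over eigenvalues and no compactness argument is needed. For strictly convex quadratics, the proof covers every choice of stepsize between the two Barzilai and Borwein stepsizes. It also gives R-linear convergence with any factor in $(1-1/\kappa,1)$, where $\kappa$ is the condition number, with a constant independent of the dimension.

**Keywords** Barzilai and Borwein (BB) method · Adaptive stepsize · Strictly convex quadratic minimization · Weighted norm · Jensen's inequality

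## 1 Introduction

The Barzilai and Borwein (BB) method [1] is a gradient method whose stepsize is computed from the preceding iteration. Even on a quadratic, a BB step may increase both the function value and the gradient norm, so the usual descent arguments do not apply.

Raydan [2] proved convergence for strictly convex quadratics by showing that the eigencomponents of the error tend to zero one after another. Friedlander et al. [3] extended this argument to gradient methods with retards. Dai and Liao [4] strengthened it to R-linear convergence, and Dai [5] isolated a general stepsize property under which their analysis works. Liu, Liu and Dong [6] introduced the NABB method and adapted Raydan's argument to it [6, Theorem 5.1]. They remarked that the conclusion holds for all stepsizes between the two BB stepsizes, a family also studied by Dai et al. [7]. Azmi and Kunisch [8] treated the BB stepsizes in Hilbert spaces.

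The simplest earlier proof that we know is that of Li and Sun [9], which Li and Huang [10] extended to a broad class of stepsizes. It gives the factor $1-1/\kappa$ by a case analysis for each eigencomponent and an induction over the components, each with its own constant. Recently Yang and Yuan [11] obtained the sharp factor $(\kappa-1)/(\kappa+1)$ for each fixed BB rule by ergodic arguments. They also gave two further proofs of R-linear convergence for fixed rules. One combines a Lyapunov function of the two extreme components with induction over faces of a simplex and compactness [12]. The other combines Raydan's theorem with compactness [13].

In this paper we reprove Theorem 5.1 of [6], together with the remark following it, by treating all components at once. We show that $V_k=g_k^TA^{-p}g_k$, where $A$ is the Hessian and $g_k$ the gradient, satisfies
$$V_{k+1}\le q^2V_k+\delta V_{k-1},$$
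where $q<1$ is fixed and $\delta\to0$ as $p\to\infty$. Convergence follows at once. The results of [6] on the method with a line search are derived there from a separate theory and are not considered here.

Several ingredients are borrowed. Separating the components that a step contracts from those it may amplify, and controlling the latter through the previous gradient, is the idea behind [2, 4, 9]. Viewing the squared gradient components as a probability distribution goes back to Akaike [14]. Rapidly decaying weights are a classical way to make a triangular system contractive [15, Lemma 5.6.10]. Our contribution is the observation that, for the weights $\lambda^{-p}$, one application of Jensen's inequality replaces the whole induction over the spectrum. We have not found this argument in the literature.

Section 2 fixes the notation and the stepsize condition. Section 3 derives the recurrence, and Sect. 4 deduces the convergence theorem. The last section contains a brief discussion.

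## 2 Preliminaries

We study the problem
$$\min_{x\in R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{2.1}$$
where $A$ is symmetric positive definite. Its solution is $x^*=A^{-1}b$.

**Notation.** The eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. We write $g_k=A(x_k-x^*)$ for the gradient at $x_k$, and $g_{k,i}$ for its coordinates in a corresponding orthonormal eigenbasis. The norm $\|\cdot\|$ is Euclidean.

Starting from any $x_0$ and any $\alpha_0>0$, a gradient method sets $x_{k+1}=x_k-\alpha_kg_k$, so that
$$g_{k+1,i}=(1-\alpha_k\lambda_i)\,g_{k,i}. \tag{2.2}$$
It stops if $g_k=0$. All statements below refer to the iterates that are actually generated.

For $k\ge1$ put $s_{k-1}=x_k-x_{k-1}=-\alpha_{k-1}g_{k-1}$ and $y_{k-1}=g_k-g_{k-1}=As_{k-1}$. The two BB stepsizes are
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}=\frac{\|g_{k-1}\|^2}{g_{k-1}^TAg_{k-1}},\qquad
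\alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.$$
They are the reciprocals of the Rayleigh quotients of $A$ at $g_{k-1}$ and $A^{1/2}g_{k-1}$, so both lie in $[1/\lambda_n,1/\lambda_1]$. The NABB method [6, (3.5)] takes
$$\alpha_k=\min\left\{\alpha_k^{BB_1},\ \max\{\alpha_k^{BB_2},\widetilde\alpha_k\}\right\},$$
where $\widetilde\alpha_k$ minimizes a quadratic model along $-g_k$. The value of $\widetilde\alpha_k$ will play no role. The NABB stepsize, like every stepsize in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$, satisfies
$$\frac1{\lambda_n}\le\alpha_k\le\alpha_k^{BB_1}\qquad(k\ge1), \tag{2.3}$$
and this is all that we use. By (2.3) and (2.2),
$$\frac1\kappa\le\alpha_k\lambda_i\le\kappa\qquad\text{and}\qquad\|g_{k+1}\|\le\kappa\|g_k\|\qquad(k\ge1). \tag{2.4}$$

## 3 A weighted norm of the gradient and its properties

For $p>0$ define
$$V_k=g_k^TA^{-p}g_k=\sum_{i=1}^n\lambda_i^{-p}g_{k,i}^2 .$$
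The choices $p=1$ and $p=2$ give $2(f(x_k)-f(x^*))$ and $\|x_k-x^*\|^2$. We shall take $p$ large, so that the components a step can amplify carry little weight.

**Lemma 3.1** *Suppose that (2.3) holds. Then $\alpha_k^p\|g_{k-1}\|^2\le V_{k-1}$ for $k\ge1$.*

*Proof* The numbers $w_i=g_{k-1,i}^2/\|g_{k-1}\|^2$ are nonnegative and sum to one. Since $\lambda\mapsto\lambda^{-p}$ is convex on $(0,\infty)$, Jensen's inequality gives
$$\alpha_k^p\le\big(\alpha_k^{BB_1}\big)^p=\Big(\sum_iw_i\lambda_i\Big)^{-p}\le\sum_iw_i\lambda_i^{-p}=\frac{V_{k-1}}{\|g_{k-1}\|^2}.\qquad\square$$

**Lemma 3.2** *Suppose that (2.3) holds, and let $q>1-1/\kappa$. Then*
$$V_{k+1}\le q^2V_k+\frac{\kappa^4}{(1+q)^p}\,V_{k-1}\qquad(k\ge2). \tag{3.1}$$

*Proof* Every $t\in[1/\kappa,\kappa]$ satisfies
$$(1-t)^2\le q^2+\kappa^2\Big(\frac{t}{1+q}\Big)^p. \tag{3.2}$$
Indeed, if $t\le1+q$ then $|1-t|\le q$, and otherwise the last term is at least $\kappa^2\ge(1-t)^2$. Put $t=\alpha_k\lambda_i$, multiply by $\lambda_i^{-p}g_{k,i}^2$ and sum over $i$. The powers of $\lambda_i$ cancel in the last term, so (2.2) gives
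$$V_{k+1}\le q^2V_k+\frac{\kappa^2}{(1+q)^p}\,\alpha_k^p\|g_k\|^2 .$$
By (2.4) and Lemma 3.1, $\alpha_k^p\|g_k\|^2\le\kappa^2\alpha_k^p\|g_{k-1}\|^2\le\kappa^2V_{k-1}$. $\square$

## 4 Convergence without line search for strictly convex quadratic minimization

The following theorem contains Theorem 5.1 of [6] and the remark that follows it.

**Theorem 4.1** *Let $\{x_k\}$ be generated for problem (2.1), from any $x_0$ and any $\alpha_0>0$, by the NABB method without line search or by any gradient method satisfying (2.3). Then either $x_k=x^*$ for some finite $k$, or $x_k\to x^*$. More precisely, for each $\theta\in(1-1/\kappa,1)$ there is a constant $C$, depending only on $\kappa$ and $\theta$, such that*
$$\|g_k\|\le C\theta^k\|g_1\|\qquad(k\ge1). \tag{4.1}$$

*Proof* Fix $q\in(1-1/\kappa,\theta)$. Since $q>0$, we can choose $p$ so large that
$$\kappa^4(1+q)^{-p}\le\theta^2(\theta^2-q^2). \tag{4.2}$$
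Let $M=\kappa^2\theta^{-4}\lambda_1^{-p}\|g_1\|^2$. Since $V_k\le\lambda_1^{-p}\|g_k\|^2$, (2.4) shows that $V_k\le M\theta^{2k}$ for $k=1,2$. If this bound holds at $k-1$ and $k$, where $k\ge2$, then (3.1) and (4.2) give
$$V_{k+1}\le q^2M\theta^{2k}+(\theta^2-q^2)M\theta^{2k}=M\theta^{2k+2}.$$
Hence it holds for all $k\ge1$. As $\|g_k\|^2\le\lambda_n^pV_k$, we obtain (4.1) with $C=\kappa^{1+p/2}\theta^{-2}$. Finally, $\|x_k-x^*\|\le\|g_k\|/\lambda_1$. $\square$

**Remark 4.1** The constants can be made explicit. Take $q=1-1/(2\kappa)$ and $\theta=1-1/(4\kappa)$. Then $1+q\ge3/2$ and $\theta^2(\theta^2-q^2)\ge\frac9{16}\cdot\frac54\cdot\frac1{4\kappa}\ge\frac1{6\kappa}$, so $p=\log_{3/2}(6\kappa^5)$ satisfies (4.2). For $0<\varepsilon<1$ we therefore have $\|g_k\|\le\varepsilon\|g_1\|$ whenever
$$k\ge2+4\kappa\left[(1+p/2)\ln\kappa+\ln(1/\varepsilon)\right].$$
This is $O\big(\kappa(1+\ln\kappa)^2+\kappa\ln(1/\varepsilon)\big)$ iterations, whatever the dimension.

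**Remark 4.2** The proof also applies to a bounded, self-adjoint, uniformly positive operator $A$ on a Hilbert space. Let $\lambda_1$ and $\lambda_n$ be the endpoints of its spectrum, and replace the sums by integrals against the spectral measures of the gradients. Jensen's inequality and (3.2) apply unchanged.

## 5 Conclusion and discussion

The convergence of the NABB method on strictly convex quadratics follows from Jensen's inequality and the scalar inequality (3.2). The argument uses only the bounds (2.3), so the stepsize rule may change arbitrarily from one iteration to the next within those bounds.

The threshold $1-1/\kappa$ cannot be lowered under (2.3) alone. If $\alpha_k\equiv1/\lambda_n$ and $g_0$ is an eigenvector for $\lambda_1$, then $\|g_k\|=(1-1/\kappa)^k\|g_0\|$. We do not claim that this threshold is sharp for the NABB stepsize, and our argument does not recover the smaller factor that [11] gives for the fixed BB rules. It would be interesting to know whether a different weight yields that factor as directly.
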